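\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Degrees of Large Graphs with Minimum Average Effective Resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the graphs that minimize the average effective resistance (Kirchhoff index) among all simple graphs with $N$ vertices and $m$ edges. Graphon approximations suggest that their degrees are roughly equal, and we determine how equal they must be. Our main result is that, once the average degree $d$ exceeds an absolute constant, the degrees of every minimizer differ by at most two, for all $N$ and all edge densities. This bound is best possible. For large odd $N$ and a positive proportion of the values of $m$, with density slightly below one half, every minimizer is bipartite and has three distinct degrees. Hence, unlike the graphs with the most spanning trees, dense minimizers need not be almost regular. We also prove that the degrees differ by at most one when $d$ is large and either $d\le N/16$ or $d\ge 4N/5$.
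\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} performance measures of a large network are functions of the eigenvalues of its Laplacian matrix. A prominent one is the average effective resistance, or Kirchhoff index \cite{klein}. It governs the error of distributed estimation \cite{barooah}, the performance of consensus algorithms \cite{lovisari}, and the average variance in block experiments, where its minimizers are called A-optimal \cite{bc}. In all these settings one would like to know how a given number of edges should be placed. When the edges can be given arbitrary weights, this is a convex problem \cite{ghosh}. For simple graphs it is a combinatorial one, whose solution is known only in special cases.

A first indication comes from graphons. Vizuete, Garin and Frasca \cite{vgf,gfv} proved that, for a graph sampled from a piecewise Lipschitz graphon bounded away from zero, the average effective resistance is asymptotic to $N^{-1}\int_0^1 d_W(x)^{-1}\,\mathrm dx$, where $d_W$ is the degree function. At a given density, this integral is smallest when $d_W$ is constant, which suggests the design rule of making the degrees as equal as possible. However, the approximation cannot detect degree differences of order $o(N)$, and an optimal graph need not resemble a sampled one. It is therefore natural to ask whether the rule is exact.

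Questions of this kind have a long history. A conjecture of John and Mitchell \cite{jm} on block designs predicts that optimal graphs are regular whenever the average degree is an integer. For the number of spanning trees, Boesch conjectured that optimal graphs are always \emph{almost regular}, meaning that their degrees differ by at most one. This was proved for graphs with very sparse complements by Petingi and Rodr\'iguez \cite{pr}, and in full in a recent preprint of Constantine \cite{constantine}. Much less is known for the average effective resistance. Star-like graphs are optimal when there are very few edges \cite{bailey}, and irregular graphs still beat regular ones at average degree three \cite{jw}. For dense graphs, exact results concern highly structured families, such as complete multipartite graphs (see \cite{cheng,bc}). We know of no earlier constant bound on the degree differences that holds at all densities.

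The objective of this paper is to find the sharp bound, for simple graphs whose average degree $d$ exceeds an absolute constant. We show that the degrees of a minimizer differ by at most two (Theorem~\ref{thm:two}), and by at most one if moreover $d\le N/16$ or $d\ge4N/5$ (Theorem~\ref{thm:one}). We then show that the difference equals two for a positive proportion of the edge counts, when $N$ is large and odd (Theorem~\ref{thm:sharp}). Thus the design rule can fail for dense graphs, but only by one unit.

Two of our tools also appear in the treatment of spanning trees in \cite{constantine}: summing edge switches over a matching of private neighbours, and concluding with an inequality on the neighbourhoods of two vertices of extreme degree. The additional difficulty here is that the value of an edge depends on the \emph{square} of the inverse Laplacian, which obeys no maximum principle. Moreover, approximations of resistances by inverse degrees usually rely on a spectral gap \cite{vlrh}, which is not available a priori. We derive the required approximation from optimality itself.

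The paper has four more sections. Section~2 collects notation and matrix identities. Section~3 contains the main results and their proofs. Section~4 illustrates Theorem~\ref{thm:sharp} on an explicit example, and Section~5 lists open questions.

\section{Graphs and Effective Resistances}

\subsection{Basic notations}
Graphs are simple, with $N$ vertices and $m$ edges. We write $d=2m/N$ for the average degree, $p=d/N$ for the density, $d_x$ for the degree of $x$, and $h_x=d_x-d$. The adjacency matrix is $A$, the Laplacian matrix is $L$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_N$, and $H$ is the pseudoinverse of $L$. The all-ones vector is $\one$, the Euclidean norm is $\|\cdot\|$, and $b_{xy}=e_x-e_y$. For a connected graph, we set
$$
R_{xy}:=b_{xy}^THb_{xy},\qquad S_{xy}:=\|Hb_{xy}\|^2,\qquad \kappa(G):=\tr H=\sum_{i=2}^N\frac1{\lambda_i}.
$$
Then $R_{xy}$ is the effective resistance between $x$ and $y$, and the average effective resistance is $\frac1{2N^2}\sum_{x,y}R_{xy}=\kappa(G)/N$. For a disconnected graph, $\kappa(G)=\infty$.

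\begin{definition}[Optimal graph]
A graph is \emph{optimal} if it minimizes $\kappa$ among all simple graphs with the same $N$ and $m$. The \emph{degree gap} of a graph is $\max_xd_x-\min_xd_x$.
\end{definition}

For $u\ne v$, a \emph{private neighbour} of $u$ with respect to $v$ is a vertex other than $v$ that is adjacent to $u$ but not to $v$.

Throughout, $d$ is larger than a sufficiently large absolute constant. The constants in $O(\cdot)$ are absolute. In Sections~3.1--3.3, $o(1)$ denotes a quantity that tends to zero as $d\to\infty$, uniformly in $N$, in the optimal graph and in the vertices involved.

\subsection{Standard facts}
Since $L=\sum_eb_eb_e^T$, with the sum over the edges, we have
\begin{equation}\label{eq:foster}
\sum_eR_e=N-1,\qquad \sum_eS_e=\kappa(G).
\end{equation}
For $x\neq y$, we also have
\begin{equation}\label{eq:basic}
R_{xy}^2\le2S_{xy},\qquad R_{xy}\ge\frac1{d_x+1}+\frac1{d_y+1}.
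\end{equation}
The first bound is the Cauchy--Schwarz inequality. The second follows from $R_{xy}\ge2b_{xy}^Tf-f^TLf$ with $f=e_x/(d_x+1)-e_y/(d_y+1)$. By the maximum principle, every entry of $Hb_{xy}$ lies between its entries at $y$ and at $x$.

Let $G'$ be obtained from a connected graph $G$ by adding and removing edges. Then $L'=L+XEX^T$, where the columns of $X$ are the vectors $b_e$ of the modified pairs and $E$ is diagonal with entries $\pm1$. If $E+X^THX$ is invertible, the Woodbury formula shows that $G'$ is connected and
\begin{equation}\label{eq:wood}
H'=H-HX(E+X^THX)^{-1}X^TH.
\end{equation}
In particular, adding an edge $e$ decreases $\kappa$ by $S_e/(1+R_e)$, and removing an edge with $R_e<1$ increases it by $S_e/(1-R_e)$.

\subsection{Normalized operators}
Let $\Pi=I-\one\one^T/N$, and define
$$
P:=\Pi-\frac Ld,\qquad B:=dH,\qquad F:=\tfrac12(B^2+B)-\Pi,\qquad Z:=dP^2B,\qquad Q:=dP^2\big(B+\tfrac12B^2\big).
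$$
These matrices commute and annihilate $\one$, and $Z$ and $Q$ are positive semidefinite. A direct computation gives
\begin{equation}\label{eq:P}
dP=A-\mathrm{diag}(h)-p\,\one\one^T,\qquad d\|Pe_x\|^2=1-p+\frac{h_x+h_x^2}{d}.
\end{equation}
We shall use two squared distances between vertices:
$$
n(x,y):=d\|Pb_{xy}\|^2,\qquad r(x,y):=b_{xy}^TQb_{xy}.
$$

\begin{lemma}\label{lem:alg}
For every connected graph, $PB=B-\Pi$ and
\begin{gather}
B^2=\Pi+2P+\tfrac2dQ,\qquad dF=\tfrac32dP+Q+\tfrac12Z,\label{eq:id1}\\
Q=dPF=dPFP+dP^2+\tfrac12Z,\label{eq:id2}\\
Z\preceq dP^2+\tfrac23dPFP,\qquad F\succeq\tfrac12P-\tfrac15\Pi.\label{eq:ineq}
\end{gather}
\end{lemma}
\begin{proof}
On an eigenvector of $L$ orthogonal to $\one$, the matrices $B$ and $P$ act as $\beta>0$ and $\theta=1-1/\beta$, and $F$ acts as $\frac12(\beta-1)(\beta+2)=\theta(\beta+\frac12\beta^2)$. The identities follow by substitution. The first inequality reduces to $\theta^2(\beta-1)^2\ge0$. The second reduces to $\beta^2+\beta+1/\beta\ge13/5$, which holds because
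$$
\beta^2+\beta+\tfrac1\beta\ge\tfrac73\beta+\tfrac1\beta-\tfrac49\ge2\sqrt{7/3}-\tfrac49>2.61 .
$$
\end{proof}

A vector $\alpha$ with zero sum is $\frac12\|\alpha\|_1$ times a convex combination of vectors $b_{xy}$. Therefore, if $M\succeq0$ and $\alpha,\alpha'$ have zero sum,
\begin{equation}\label{eq:l1}
|\alpha^TM\alpha'|\le\tfrac14\|\alpha\|_1\|\alpha'\|_1\max_{x,y}b_{xy}^TMb_{xy}.
\end{equation}

\section{Main results on optimal graphs}
We first study edge exchanges in an optimal graph (Section~3.1). We then bound the degree gap at all densities (Section~3.2), improve the bound at low and high density (Section~3.3), and show that it is attained near density one half (Section~3.4).

\subsection{Exchanging edges}
We begin with a rough bound.

\begin{lemma}\label{lem:rough}
In an optimal graph, $\|Hb_{xy}\|=O(1/d)$, and hence $R_{xy}=O(1/d)$, for all $x,y$.
\end{lemma}
\begin{proof}
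Let $j=\lfloor d/2\rfloor$. The complete bipartite graph $K_{j,N-j}$ has at most $m$ edges, and its nonzero Laplacian eigenvalues are at least $j$. Adding edges decreases $\kappa$, so $\kappa(G)\le N/j$. By \eqref{eq:foster}, some edge $e$ has $R_e<1$ and
$$
\frac{S_e}{1-R_e}\le\frac{\kappa(G)}{m-N+1}=:\eta^2,\qquad \eta=O(1/d).
$$
Let $G'=G-e$. For every non-edge $f$ of $G'$, optimality gives $\kappa(G'+f)\ge\kappa(G)$, so that $S'_f/(1+R'_f)\le\eta^2$. Since $R'_f\le\sqrt{2S'_f}$ and $\eta\le1$, this implies $\|H'b_f\|\le2\eta$.

Now let $\xi$ be a unit vector and $\phi=H'\xi$. The entries of $\phi$ at non-adjacent vertices of $G'$ differ by at most $2\eta$. For any $x\ne y$, with adjacency taken in $G'$,
$$
\sqrt2\ge\xi_x-\xi_y=\sum_{z\sim x}(\phi_x-\phi_z)+\sum_{z\sim y}(\phi_z-\phi_y)\ge N(\phi_x-\phi_y-4\eta).
$$
Hence $\|H'b_{xy}\|\le4\eta+\sqrt2/N=O(1/d)$ for all pairs. We conclude with \eqref{eq:wood}, which gives $H=H'-H'b_eb_e^TH'/(1+R'_e)$.
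\end{proof}

The next result replaces a spectral gap assumption. It is obtained by redistributing the private neighbours of two vertices at random.

\begin{proposition}\label{prop:apriori}
In an optimal graph, for all $x,y$,
$$
h_x=O(\sqrt d),\qquad \|Hb_{xy}-b_{xy}/d\|=O(d^{-3/2}).
$$
\end{proposition}
\begin{proof}
Fix $u\ne v$, and write $b=b_{uv}$, $R=R_{uv}$, $S=S_{uv}$ and $\gamma=\frac12b^TLb=\frac12(d_u+d_v)+A_{uv}$. The Cauchy--Schwarz inequality gives $R\ge2/\gamma$, so $1/\gamma=O(1/d)$.

There are at most $2\gamma$ private neighbours $w$ of $u$ or $v$. Given signs $\sigma_w$, let $G_\sigma$ be the graph in which $w$ is joined to $u$ only if $\sigma_w=1$, and to $v$ only if $\sigma_w=-1$, with all other edges unchanged. Each $G_\sigma$ is simple with $m$ edges, and $G$ is one of these graphs. With $c_w=e_w-\frac12(e_u+e_v)$, the edge at $w$ has incidence vector $c_w-\frac12\sigma_wb$. In the decomposition $\one^\perp=\mathbb Rb\oplus\{\one,b\}^\perp$, the Laplacian of $G_\sigma$ is therefore
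$$
\begin{pmatrix}\gamma&-c_\sigma^T\\-c_\sigma&M\end{pmatrix},\qquad c_\sigma=\frac1{\sqrt2}\sum_w\sigma_wc_w,
$$
where $M\succ0$ does not depend on $\sigma$. If $G_\sigma$ is connected, block inversion gives
$$
\kappa(G_\sigma)=\tr M^{-1}+\frac{1+\|M^{-1}c_\sigma\|^2}{\gamma-c_\sigma^TM^{-1}c_\sigma},
$$
and for $G_\sigma=G$ the fraction equals $S/R$. If $G_\sigma$ is disconnected, the denominator vanishes. By optimality, for every $\sigma$,
\begin{equation}\label{eq:signs}
\frac SR\big(\gamma-c_\sigma^TM^{-1}c_\sigma\big)\le1+\|M^{-1}c_\sigma\|^2 .
\end{equation}
We have $M^{-1}c_w=Hc_w-(b^THc_w/R)Hb$, and $|b^THc_w|\le R/2$ by the maximum principle. Thus $\|M^{-1}c_w\|=O(1/d)$ by Lemma~\ref{lem:rough}. Averaging \eqref{eq:signs} over independent uniform signs gives $(S/R)\gamma(1-O(1/d))\le1+O(\gamma/d^2)$, and so
\begin{equation}\label{eq:ratio}
S/R\le1/\gamma+O(d^{-2}).
\end{equation}
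Using $R\ge2/\gamma$, we deduce that
\begin{equation}\label{eq:near}
\|Hb-b/\gamma\|^2=\Big(S-\frac R\gamma\Big)-\frac1\gamma\Big(R-\frac2\gamma\Big)\le O(d^{-3}).
\end{equation}

Now let $u$ and $v$ have maximum and minimum degree, and put $s=d_u+1$ and $s'=d_v+1$. By \eqref{eq:basic} and \eqref{eq:ratio}, we have $1/s+1/s'\le R\le2S/R\le4/(s+s')+O(d^{-2})$. Hence
$$
\frac{(1-s'/s)^2}{2s'}\le\frac{(s-s')^2}{ss'(s+s')}=O(d^{-2}).
$$
As $s'\le d+1\le s$, all degrees are $d+O(\sqrt d)$. Then $1/\gamma=1/d+O(d^{-3/2})$ for every pair, and \eqref{eq:near} gives the second claim.
\end{proof}

We can now evaluate an exchange of edges. Its effect splits into a degree term and a term involving $r$, and the two have the same order.

\begin{proposition}\label{prop:exchange}
Let $G$ be optimal. Then $r(x,y)=O(1)$ for all $x,y$. Moreover, let $G'$, with degrees $d'_x$, be obtained by removing $j\le2$ edges of $G$ and adding $j$ non-edges of $G$. Then
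\begin{equation}\label{eq:exchange}
\sum_{xy\ \mathrm{added}}r(x,y)-\sum_{xy\ \mathrm{removed}}r(x,y)\le\frac12\sum_x\big(d_x'^2-d_x^2\big)+o(1).
\end{equation}
\end{proposition}
\begin{proof}
Let $b=b_{xy}$. By Proposition~\ref{prop:apriori} and \eqref{eq:P}, both $Pb$ and $PBb=Bb-b$ have norm $O(d^{-1/2})$. Hence $r(x,y)=d(Pb)^T(PBb)+\frac d2\|PBb\|^2=O(1)$.

In \eqref{eq:wood}, Proposition~\ref{prop:apriori} gives $X^THX=X^TX/d+O(d^{-3/2})$ and $X^TH^2X=X^TX/d^2+O(d^{-5/2})$. Also, $(E+X^THX)^{-1}=E-EX^THXE+O(d^{-2})$. Taking traces,
$$
\kappa(G')-\kappa(G)=\sum_{\mathrm{removed}}S_{xy}-\sum_{\mathrm{added}}S_{xy}+\frac{\tr (L'-L)^2}{d^3}+O(d^{-7/2}).
$$
Here $\tr(L'-L)^2=\sum_x(d'_x-d_x)^2+4j$, while \eqref{eq:P} and \eqref{eq:id1} give
$$
S_{xy}=\frac2{d^2}+\frac2{d^3}\big(r(x,y)-h_x-h_y-2A_{xy}\big).
$$
The terms in $A_{xy}$ cancel $4j$, and we obtain
$$
\frac{d^3}2\big(\kappa(G')-\kappa(G)\big)=\sum_{\mathrm{removed}}r-\sum_{\mathrm{added}}r+\sum_x\Big(h_x(d'_x-d_x)+\tfrac12(d'_x-d_x)^2\Big)+o(1).
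$$
The left-hand side is nonnegative. The last sum equals $\frac12\sum_x(d_x'^2-d_x^2)$, because $\sum_xd'_x=\sum_xd_x$.
\end{proof}

If $d_u>d_v$, then $u$ has a private neighbour $w$ with respect to $v$. For each such $w$, replacing $wu$ by $wv$ gives
\begin{equation}\label{eq:move}
d_u-d_v\le1+r(w,u)-r(w,v)+o(1).
\end{equation}
In particular, $h_x=O(1)$ for every vertex of an optimal graph. Counting private neighbours in \eqref{eq:P}, we then get
\begin{equation}\label{eq:n}
n(x,y)\le2\min\{1,\,1/p-1\}+o(1).
\end{equation}
To find the sharp constant, we need explicit bounds on $r$.

\begin{proposition}\label{prop:switch}
In an optimal graph, for all $x,y$,
\begin{gather}
b_{xy}^TZb_{xy}\le n(x,y)+o(1),\qquad r(x,y)\le\tfrac32n(x,y)+o(1),\label{eq:upper}\\
Z_{xx}-Z_{yy}\le\tfrac12+o(1),\qquad \frac1N\sum_zr(x,z)\ge2(1-p)^2+(1-p)^3-o(1).\label{eq:diag}
\end{gather}
\end{proposition}
\begin{proof}
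Let $b=b_{xy}$, and let $w$ and $w'$ be private neighbours of $x$ and $y$, respectively. Replacing $xw,yw'$ by $yw,xw'$ preserves the degrees, so \eqref{eq:exchange} gives $b^TQb_{ww'}\le o(1)$. We sum this inequality over a largest family of disjoint pairs $(w,w')$. There are $O(d)$ pairs, and $O(1)$ private neighbours remain unpaired. By \eqref{eq:P}, $\sum b_{ww'}=dPb+\rho$, where $\rho$ has zero sum and $\|\rho\|_1=O(1)$. Since $b^TQ\rho=O(1)$ by \eqref{eq:l1}, dividing by $d$ gives
$$
d\,b^TPFPb=b^TQPb\le o(1).
$$
Now \eqref{eq:upper} follows from \eqref{eq:ineq} and \eqref{eq:id2}.

Next, let $f=\sqrt d\,Pe_x$. By \eqref{eq:P}, $\|f\|^2=1-p+o(1)$. At most $d^2+O(d)$ edges leave the neighbourhood of $x$, so
$$
\frac{f^TLf}d=\frac{(Ae_x-h_xe_x)^TL(Ae_x-h_xe_x)}{d^2}\le1+o(1).
$$
As $L/d$ is the inverse of $B$ on $\one^\perp$, H\"older's inequality gives $\|f\|^{2j+2}\le(f^TB^jf)(f^TLf/d)^j$ for $j=1,2$. Therefore
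\begin{equation}\label{eq:lower}
Z_{xx}\ge(1-p)^2-o(1),\qquad Q_{xx}\ge(1-p)^2+\tfrac12(1-p)^3-o(1).
\end{equation}
If $M$ is symmetric and $M\one=0$, then $\frac1N\sum_zb_{xz}^TMb_{xz}=M_{xx}+\frac1N\tr M$. Taking $M=Q$ proves the second bound in \eqref{eq:diag}. Taking $M=Z$ and $M=dP^2$, the first bound in \eqref{eq:upper} gives $Z_{xx}+\frac1N\tr Z\le2(1-p)+o(1)$. Together with \eqref{eq:lower}, this yields $Z_{xx}-Z_{yy}\le2p(1-p)+o(1)\le\frac12+o(1)$.
\end{proof}

\subsection{Degree gap at all densities}

\begin{theorem}\label{thm:two}
There is an absolute constant $d_0$ such that every optimal graph with average degree $d\ge d_0$ has degree gap at most two.
\end{theorem}
\begin{proof}
Let $u$ and $v$ have maximum and minimum degree, with $k=d_u-d_v\ge1$, and let $b=b_{uv}$. Let $U$ and $V$ be their sets of private neighbours, and let $C$ be their set of common neighbours. Put
$$
\mu=\frac{|U|}{|U|+|C|},\qquad\nu=1-\mu .
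$$
We have $|U|+|C|=d+O(1)$ and $|V|=|U|-k$, with $k=O(1)$. For a nonempty set $Y$, let $\pi_Y$ be the uniform probability vector on $Y$, and let $A_Y=\pi_Y^TA\pi_Y\in[0,1]$.

Averaging \eqref{eq:move} over $w\in U$ gives
$$
k\le1+b^TQ(e_u+e_v)-2b^TQ\pi_U+o(1).
$$
We use the second expression for $Q$ in \eqref{eq:id2} in the first matrix term, and $Q=dPF$ in the other. Writing $[f,g]:=d\,f^TFg$, and using \eqref{eq:P} and \eqref{eq:diag}, we obtain
\begin{equation}\label{eq:k}
k\le1+\tfrac12(Z_{uu}-Z_{vv})-[Pb,\xi]+o(1)\le\tfrac54-[Pb,\xi]+o(1),\qquad \xi:=2\Pi\pi_U-Pe_u-Pe_v .
\end{equation}
By \eqref{eq:n} and \eqref{eq:upper}, for all $x,y$,
\begin{equation}\label{eq:four}
b_{xy}^T\big(Q+\tfrac12Z\big)b_{xy}\le4+o(1).
\end{equation}
The entries of $dP$ are bounded. Hence \eqref{eq:id1} and \eqref{eq:l1} show that $[f,g]=O(\|f\|_1\|g\|_1)$ for vectors with zero sum. Moreover, $\|\xi\|_1=O(1)$ and $\|Pb\|_1=O(\mu+1/d)$. If $\mu\le d^{-1/2}$, then \eqref{eq:k} already gives $k\le1$.

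We may thus assume $\mu>d^{-1/2}$, so that $|U|$ and $|V|$ are both $(1+o(1))\mu d$. If $C$ is empty, then $\nu=0$ and the terms involving $\pi_C$ below are omitted. Let $\alpha=\pi_U-\pi_V$ and $\omega=\pi_C-\pi_V$. By \eqref{eq:P}, up to vectors with zero sum and $\ell^1$ norm $O(1/d)$, we have $Pb=\mu\alpha$ and $\xi=(1+\nu)\alpha-2\nu\omega$. Completing the square,
\begin{equation}\label{eq:square}
-[Pb,\xi]=-\mu(1+\nu)[\zeta,\zeta]+\frac{\mu\nu^2}{1+\nu}[\omega,\omega]+o(1),\qquad \zeta:=\pi_U-\frac{\pi_V+\nu\pi_C}{1+\nu}.
\end{equation}

We start with the first term. Since $U,V,C$ are disjoint and the entries of $A$ lie in $[0,1]$,
$$
\mu(1+\nu)d\|\zeta\|^2=2+\frac\nu{1+\nu}+o(1),\qquad \zeta^TA\zeta\ge-2+\frac{\nu^2(A_V+A_C)}{(1+\nu)^2}.
$$
Both $\mu\|\zeta\|^2$ and $\mu\nu^2\|\omega\|^2$ are $O(1/d)$, so the term $\mathrm{diag}(h)$ of $dP$ is negligible in what follows. By \eqref{eq:ineq}, we have $[\zeta,\zeta]\ge\frac d2\zeta^TP\zeta-\frac d5\|\zeta\|^2$. As $\mu(1+\nu)=1-\nu^2$, this gives
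\begin{equation}\label{eq:zeta}
-\mu(1+\nu)[\zeta,\zeta]\le1-\nu^2-\frac{\mu\nu^2}{1+\nu}\cdot\frac{A_V+A_C}2+\frac25+\frac\nu{5(1+\nu)}+o(1).
\end{equation}
For the second term, we use \eqref{eq:id1}, \eqref{eq:l1}, \eqref{eq:four} and $\omega^TA\omega\le A_V+A_C$:
\begin{equation}\label{eq:omega}
\frac{\mu\nu^2}{1+\nu}[\omega,\omega]\le\frac{\mu\nu^2}{1+\nu}\Big(\tfrac32(A_V+A_C)+4\Big)+o(1).
\end{equation}
Inserting \eqref{eq:zeta} and \eqref{eq:omega} in \eqref{eq:square}, and using $A_V+A_C\le2$, we get
$$
-[Pb,\xi]\le\frac75+\frac{\nu/5+5\nu^2-7\nu^3}{1+\nu}+o(1).
$$
The last fraction is at most $1/3$ on $[0,1]$, because there
$$
105\nu^3-75\nu^2+2\nu+5=(105\nu+21.6)(\nu-0.46)^2+0.42944-0.346\,\nu>0 .
$$
Finally, \eqref{eq:k} gives $k\le\frac54+\frac75+\frac13+o(1)=\frac{179}{60}+o(1)$. As $k$ is an integer, $k\le2$ for large $d$.
\end{proof}

\begin{remark}
Some lower bound on $d$ is necessary, since the optimal graph for $m=N-1$ is the star. No relation between $d$ and $N$ is required.
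\end{remark}

\subsection{Low and high density}

\begin{theorem}\label{thm:one}
There is an absolute constant $d_1$ such that every optimal graph with $d\ge d_1$, and with either $d\le N/16$ or $d\ge4N/5$, is almost regular. In particular, such a graph is regular if $d$ is an integer.
\end{theorem}
\begin{proof}
Let $u$ and $v$ have maximum and minimum degree, with $k=d_u-d_v\ge1$. If $p\ge4/5$, then $0\le r\le3/4+o(1)$ by \eqref{eq:n} and \eqref{eq:upper}, and \eqref{eq:move} gives $k<2$.

Suppose that $p\le1/16$, and fix a neighbour $w\ne v$ of $u$. Choose an oriented edge $(x,y)$ uniformly at random. Each of its ends equals any given vertex with probability $(1+o(1))/N$. Hence, with probability at least $1-2p-o(1)$, we have $x\not\sim w$, $y\not\sim v$ and $x,y\notin\{u,v,w\}$. On this event we can replace $uw,xy$ by $wx,yv$. Since $r\le3+o(1)$ for all pairs, \eqref{eq:exchange} gives
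$$
k-1\le\big(3-r(w,x)\big)+\big(3-r(v,y)\big)+o(1).
$$
Each bracket is always at least $-o(1)$, and by \eqref{eq:diag} its expectation is at most $7p-5p^2+p^3+o(1)$. Therefore
$$
k-1\le\frac{2(7p-5p^2+p^3)}{1-2p}+o(1)\le0.96+o(1),
$$
and again $k<2$.
\end{proof}

\subsection{Density close to one half}
We now show that Theorem~\ref{thm:two} cannot be improved.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c_0>0$ with the following property. Let $a,D,t$ be integers with $a\ge1/c_0$, $(1-c_0)a\le D\le a$ and $1\le t\le a/6$, and let
$$
N=2a+1,\qquad m=(a+1)D-t .
$$
Then every optimal graph is bipartite, with parts of sizes $a+1$ and $a$. In the larger part, $t$ vertices have degree $D-1$ and the others have degree $D$. In the smaller part, $D-t$ vertices have degree $D+1$ and the others have degree $D$. In particular, the degree gap equals two.
\end{theorem}

We call a graph \emph{balanced} if it has the form described in the theorem. For a graph with a vertex partition $(X,Y)$, we define
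$$
\Lambda:=\sum_{x\in X}\dist\big(d_x,\{D-1,D\}\big)+\sum_{x\in Y}\dist\big(d_x,\{D,D+1\}\big).
$$
The proof compares an optimal graph with a nearby balanced one, which is provided by the following lemma.

\begin{lemma}\label{lem:balance}
Let $0<t<D\le a$. A bipartite graph with parts $X,Y$ of sizes $a+1,a$ and with $(a+1)D-t$ edges can be made balanced by changing at most $2\Lambda$ pairs of vertices.
\end{lemma}
\begin{proof}
The average degree lies in $(D-1,D)$ on $X$ and in $(D,D+1)$ on $Y$. If a part contributes to $\Lambda$, its largest and smallest degrees therefore differ by at least two. We can then move the end of an edge from a vertex of largest degree to a vertex of smallest degree in that part, and this decreases $\Lambda$. When $\Lambda=0$, counting the edges shows that the graph is balanced.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
If no such $c_0$ exists, there is a sequence of optimal graphs $G$ that are not balanced, with $a\to\infty$ and $D/a\to1$. In this proof, $o(\cdot)$ refers to that sequence. We have $D<d<D+1$ and, by Theorem~\ref{thm:two}, $h_x=O(1)$.

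For any graph, let $T$ be its number of triangles, and let $\theta_i=1-\lambda_i/d$ for $i\ge2$. Taking traces of powers of $I-L/d=(A-\mathrm{diag}(h))/d$ gives
\begin{equation}\label{eq:moments}
\sum_i\theta_i=-1,\qquad\sum_i\theta_i^2=\frac Nd-1+\frac{\sum_xh_x^2}{d^2},\qquad\sum_i\theta_i^3=\frac{6T-\sum_x(3h_x^2+h_x^3)}{d^3}-1 .
\end{equation}
If the graph is connected, then
\begin{equation}\label{eq:expand}
d\,\kappa=N-2+\sum_i\theta_i^2+\Phi,\qquad\Phi:=\sum_i\frac{\theta_i^3}{1-\theta_i}.
\end{equation}

\emph{Step 1: $G$ is nearly bipartite.} By \eqref{eq:moments}, $\sum_i\theta_i^2=1+o(1)$ both for $G$ and for balanced graphs, which exist by Lemma~\ref{lem:balance}. A bipartite graph has $\lambda_N\ge2d$. A balanced graph thus has $\theta_N=-1+o(1)$ and $\sum_{i<N}\theta_i^2=o(1)$, so it is connected and has $\Phi=-\frac12+o(1)$. Optimality and \eqref{eq:expand} then give, for $G$,
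$$
\frac{\theta_N}{1-\theta_N}\sum_i\theta_i^2\le\Phi\le-\frac12+o(1).
$$
Hence $G$ also has $\theta_N=-1+o(1)$ and $\sum_{i<N}\theta_i^2=o(1)$, and \eqref{eq:moments} gives $T=o(a^3)$. Some neighbourhood therefore spans $o(a^2)$ edges, and the cut that it defines has $a^2-o(a^2)=m-o(a^2)$ edges.

Let $(X,Y)$ be a maximum cut of $G$, with $|X|=a+1+\ell$ and $\ell\ge0$. We call an edge \emph{internal} if it is not in the cut. The number $J$ of internal edges is $o(a^2)$. By maximality, the number $J_x$ of internal edges at $x$ is at most $d_x/2$.

\emph{Step 2: a nearby balanced graph.} Define
$$
\Psi:=\frac12\sum_x(d_x-D)(d_x-D-1)\ge0,\qquad\Omega:=\Psi-t+2J .
$$
For an integer $j$, we have $\frac12j(j-1)\ge\dist(j,\{0,1\})$ and $\frac12j(j-1)+j\ge\dist(j,\{-1,0\})$. Since $\sum_{x\in X}d_x\le m+J$, it follows that
\begin{equation}\label{eq:Lambda}
0\le\Lambda\le\Psi+\sum_{x\in X}(d_x-D)\le\Psi-t-\ell D+J .
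\end{equation}
Thus $\Omega\ge\Lambda+J+\ell D$, and $\Omega>0$ because $G$ is not balanced. As $\Psi=O(a)$, we also have $\Omega=o(a^2)$, and hence $\ell=o(a)$.

We delete the internal edges and all edges at $\ell$ chosen vertices of $X$. We transfer these vertices to $Y$, and add edges across the new partition until there are $m$ edges again. This changes $O(\Omega)$ pairs and leaves $\Lambda=O(\Omega)$. Lemma~\ref{lem:balance} then gives a balanced graph $G'$ that differs from $G$ in $O(\Omega)$ pairs. Its value of $\Psi$ is $t$.

Put $\epsilon=(\Omega/a^2)^{1/4}=o(1)$. Let $\mathcal E$ consist of the transferred vertices and of those with $J_x>\epsilon a$. Then $|\mathcal E|=O(\Omega/(\epsilon a))$, so that $|\mathcal E|^2=o(\Omega)$ and $|\mathcal E|=o(a)$.

\emph{Step 3: comparing the two graphs.} We claim that, with $\Psi$ and $T$ referring to $G$,
\begin{equation}\label{eq:compare}
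\frac{d^3}2\big(\kappa(G)-\kappa(G')\big)=\Psi-t+\frac{5T}{4d}+o(\Omega).
\end{equation}
We write $\theta^3/(1-\theta)=\frac5{12}\theta^3+g(\theta)$. The coefficient is chosen so that the derivative
$$
\dot g(\theta)=\theta^2(1+\theta)\,\frac{7-5\theta}{4(1-\theta)^2}
$$
vanishes at $-1$. Between $G$ and $G'$, the sums $\sum_xh_x^2$ differ by $2(\Psi-t)$, and the sums $\sum_x(3h_x^2+h_x^3)$ differ by $O(\Omega)$. By \eqref{eq:moments} and \eqref{eq:expand}, it remains to show that $\tr g(P)-\tr g(P')=o(\Omega/a^2)$.

Let $P_s=(1-s)P+sP'$ for $0\le s\le1$, and let $\chi$ be the $\pm1$ vector of the bipartition of $G'$. If $x\notin\mathcal E$, its neighbourhoods in $G$ and in $G'$ both differ from the opposite part in $o(a)$ vertices. Since $p=\frac12+o(1)$, \eqref{eq:P} gives
$$
\|P_se_x+\chi_x\chi/N\|=o(a^{-1/2}),
$$
uniformly in $s$ and in $x\notin\mathcal E$. All columns of $P_s$ have norm $O(a^{-1/2})$, so $P_s+\chi\chi^T/N$ has Frobenius norm $o(1)$. Consequently, the spectrum of $P_s$ lies in $[-1-o(1),o(1)]$, and $\|(I+P_s)P_se_x\|=o(a^{-1/2})$ for $x\notin\mathcal E$. The formula for $\dot g$ gives
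$$
|\dot g(P_s)_{xy}|=O\big(\|(I+P_s)P_se_x\|\,\|P_se_y\|\big).
$$
By symmetry, this entry is $o(1/a)$ unless both $x$ and $y$ lie in $\mathcal E$, and it is always $O(1/a)$. The entries of $L-L'$ are bounded, and their absolute values sum to $O(\Omega)$. Therefore
$$
\frac{\mathrm d}{\mathrm ds}\tr g(P_s)=\frac1d\tr\big(\dot g(P_s)(L-L')\big)=o(\Omega/a^2)+O(|\mathcal E|^2/a^2)=o(\Omega/a^2),
$$
and integrating over $s$ proves \eqref{eq:compare}.

\emph{Step 4: counting triangles.} The ends of an internal edge $xy$ have at least $a-J_x-J_y-o(a)$ common neighbours across the cut. Unless both ends lie in $\mathcal E$, we have $J_x+J_y\le\min\{J,a/2\}+o(a)$. Different internal edges give different triangles in this count, so
$$
\frac Td\ge\varphi(J)-o(\Omega),\qquad\varphi(J):=J\Big(1-\min\Big\{\frac Ja,\frac12\Big\}\Big).
$$
The function $\varphi$ is increasing and $t\le a/6$, so $\varphi(J)\ge\frac56\min\{J,t\}$. On the other hand, \eqref{eq:Lambda} and $\Psi\ge0$ give $\Psi-t\ge-\min\{J,t\}$. Hence
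$$
\Gamma:=\Psi-t+\tfrac54\varphi(J)\ge\big(\tfrac54-\tfrac65\big)\varphi(J)\ge\frac J{40}.
$$
Since also $\Gamma\ge\Psi-t$, we get $\Omega\le81\,\Gamma$. The right-hand side of \eqref{eq:compare} is thus at least $\Omega/81-o(\Omega)$, which is positive for large $a$. This contradicts the optimality of $G$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:sharp} covers about $c_0a^2/6$ of the roughly $2a^2$ possible values of $m$. For $D=a$, it identifies the optimal graph uniquely as $K_{a,a+1}$ minus a matching of size $t$. By \cite{constantine}, every simple graph with $m\ge N\ge3$ that maximizes the number of spanning trees is almost regular. Hence, for the parameters of Theorem~\ref{thm:sharp}, no graph is optimal for both criteria.
\end{remark}

\section{Numerical example}
We take $D=a$ and $t=1$. Let $G_1$ be $K_{a,a+1}$ minus an edge, which has degrees $a-1$, $a$ and $a+1$. Let $G_2$ be obtained from $K_{a,a+1}$ by removing two disjoint edges and joining their ends in the larger part. The graph $G_2$ has the same number of edges, is almost regular, and contains $a-2$ triangles. With $q=a(a+1)$ and $\kappa_0=\kappa(K_{a,a+1})$, formula \eqref{eq:wood} gives
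$$
\kappa(G_1)=\kappa_0+\frac{4a^2+3a+1}{qN(a-1)},\qquad
\kappa(G_2)=\kappa_0+\frac N{q(q-1)}+\frac{4a^3-2a-1}{qN(a^2-a+1)} .
$$
The normalized difference takes the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$a$&10&12&20&100&1000\\\hline
$\frac{a^3}2\big(\kappa(G_2)-\kappa(G_1)\big)$&$-0.025$&$0.019$&$0.110$&$0.221$&$0.247$
\end{tabular}
\end{center}
The limit is $1/4$, in agreement with \eqref{eq:compare}: equalizing the degrees saves one unit, while the resulting triangles cost $5/4$. The less regular graph is already the better of the two on $25$ vertices.

\section{Conclusion and future work}
We have determined the largest degree gap of a simple graph of minimum average effective resistance, when the average degree is large. The gap is at most two, it equals two for a positive proportion of the edge counts when $N$ is large and odd, and it is at most one at low and high density.

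Several questions are left open. We have not computed $d_0$, $d_1$ or $c_0$, and the thresholds $1/16$ and $4/5$ are not optimized. It would be interesting to find the exact set of densities at which the gap can equal two. The average degree in Theorem~\ref{thm:sharp} is never an integer, so our results do not decide the conjecture of John and Mitchell for $N/16<d<4N/5$. Finally, the same questions can be asked for graphs with multiple edges, and for the spectral zeta function $\sum_{i\ge2}\lambda_i^{-s}$, which connects the number of spanning trees ($s\to0$) with the average effective resistance ($s=1$).

\end{document}
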